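\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{res}[thm]{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}

\title{Trimmed-input approximate bisimulation of stabilizable linear
  systems: a short proof and a corrected margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
  A symbolic model of a stabilizable linear system with bounded inputs
  can be made sound and nearly complete by trimming a margin from the
  input set. Adimoolam stated that, for a stabilization matrix $C$, a
  precision $\epsilon$ and a grid size $\eta<\epsilon/2$, the margin
  $\|C\|\epsilon$ makes the time quantized and state-time quantized
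  models $\epsilon$-approximately bisimilar at a suitable sampling time.
  We show by a two-dimensional example that this is false in general,
  and we give a short proof of a corrected statement. For every
  stabilization matrix and all $0<\eta<\epsilon$, the margin
  $\kappa\eta$ suffices at all large sampling times, where
  $\kappa=\sup_{t\geq0}\|C\exp((A+BC)t)\|$. The same proof gives the
  original margin whenever $\kappa\eta<2\|C\|\epsilon$, and the factor
  $2$ cannot be increased.
\end{abstract}

\section{Introduction}
A symbolic model replaces the states of a sampled control system by the
points of a grid. Three properties make such a model useful for
controller synthesis.
\begin{enumerate}
\item Proximity: related states of the system and the model are close.
\item Soundness: the system can follow each transition of the model.
\item Completeness: the model can follow each transition of the system.
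\end{enumerate}
In an unstable system, part of the available input must be spent on
correcting the rounding error. Adimoolam~\cite{adi} formalized this by
\emph{trimmed-input approximate bisimulation}, in which a transition has
to be followed only if its input stays a margin $\rho$ away from the
boundary of the input set.

The main theorem of~\cite{adi} is the Result in Section~7 of that paper.
It concerns the time quantized model $T^\tau(\Sigma)$ and the state-time
quantized model $T^{\tau,\eta}(\Sigma)$ of a system $\Sigma$ with
dynamics $\dot\bx=A\bx+B\bu$, and makes the following claim.

\medskip\noindent\textbf{Statement (S).} \emph{Suppose that the input
  set is open and bounded and that all eigenvalues of $F=A+BC$ have
  negative real part. Whenever $0<\eta<\epsilon/2$, there is a $\tau>0$
  satisfying
  \begin{equation}\label{eqn:tau}
    \epsilon\,\|\exp(F\tau)\|<\eta/2
  \end{equation}
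  for which $T^\tau(\Sigma)$ and $T^{\tau,\eta}(\Sigma)$ are
  $\|C\|\epsilon$-trimmed $\epsilon$-approximately bisimilar.}
\medskip

\noindent (The printed range also includes $\eta=0$, where
(\ref{eqn:tau}) is impossible.)

Statement (S) cannot be proved as it stands, because it is false. Its
proof infers $\|\exp(Ft)z\|\leq\|z\|$ for all $t\geq0$ from the location
of the eigenvalues of $F$; see the step before equation~(5), in the
proof of Theorem~4.32 of~\cite{adi}. But the solutions of a stable
linear system may grow before they decay. In
Section~\ref{sec:example} we give a system for which no admissible $\tau$
and no relation satisfy the conclusion of (S). The correct statement
involves the peak gain
\begin{equation}\label{eqn:kappa}
  \kappa=\sup_{t\geq0}\|C\exp(Ft)\|,
\end{equation}
which equals $\|C\|$ whenever the inequality used in~\cite{adi} is true.

\subsection*{Related Work}
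Approximate bisimulation of metric transition systems was developed by
Girard and Pappas~\cite{gp07}. Pola, Girard and Tabuada~\cite{pgt}
obtained approximately bisimilar grid models of incrementally stable
systems by letting the contraction over one sampling period absorb the
rounding error. Tabuada~\cite{tab} obtained approximate simulations of
stabilizable systems through a feedback correction of the input, and a
similar correction serves as the interface in~\cite{gp09}. Shrinking the
input set to leave room for feedback is standard in tube-based
predictive control~\cite{msr}. Our proof uses all three ideas, as
does~\cite{adi}, and we claim none of them. Transient growth under
stabilizing feedback is also classical~\cite{sk}.

The closest later work that we know is by Yu and
Dimarogonas~\cite{yd19,yd21}. In~\cite{yd19} they shrink the abstract
input set by a multiple of the grid size, computed from a quadratic
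Lyapunov function. They treat a class of nonlinear systems without time
sampling, and prove only the direction corresponding to soundness.
Liu~\cite{liu} obtains a different kind of approximate completeness, in
which the gap is an additive disturbance. We know of no proof or
correction of (S) after~\cite{adi}.

\subsection*{Our approach}
The argument of~\cite{adi} passes through the openness of trimmed sets,
an identity between two ways of trimming trajectories, an exit-time
argument for the feedback, a limit in the margin, and two separate
simulation proofs. We use none of these steps. The correction to the
input is an explicit function of time that depends only on the initial
error. It is therefore admissible by the definition of trimming, and
superposition gives both simulations at once. This is the whole proof of
Theorem~\ref{thm:main}. For every stabilization matrix $C$ and all
$0<\eta<\epsilon$, we obtain the following.
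\begin{itemize}
\item Every $\tau$ satisfying (\ref{eqn:tau}) works with the margin
  $\kappa\eta$, and so also with $\kappa\epsilon$. Thus (S) becomes true
  for all systems once $\|C\|$ is replaced by $\kappa$.
\item The original margin $\|C\|\epsilon$ works for all large $\tau$ if
  $\kappa\eta<2\|C\|\epsilon$. In particular, (S) holds as stated
  whenever $\kappa\leq4\|C\|$.
\end{itemize}
The Appendix shows that neither the $2$ nor the $4$ can be increased.
The counterexamples are not needed for the positive results.

\section{Notation}
Vectors carry the $L^\infty$ norm, matrices the induced norm, and
functions of time the supremum norm. All three are written $\|\cdot\|$.
Open intervals are written $]a,b[$. For $\eta>0$, the grid
$[\R^n]_\eta$ is $\eta\mathbb{Z}^n$, so each point of $\R^n$ is within
$\eta/2$ of a grid point. For $U\subseteq\R^m$, the set of piecewise
continuous maps $[0,\tau]\to U$ is $U^{[0,\tau]}$.

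\section{Stabilizable linear systems and trimming}
A linear control system $\Sigma$ consists of real matrices
$A_{n\times n}$ and $B_{n\times m}$ and an input set $U\subseteq\R^m$.
We write $\bx(p,t,\bu)$ for the solution of $\dot\bx=A\bx+B\bu$ at time
$t$ with initial state $p$. A matrix $C_{m\times n}$ is a
\emph{stabilization matrix} if all eigenvalues of $F=A+BC$ have negative
real part. The existence of such a matrix is the stabilizability
hypothesis of~\cite[Remark~4.11]{adi}. It implies that $\exp(Ft)\to0$ as
$t\to\infty$, so that
\[
  \|C\|\leq\kappa<\infty .
\]

\begin{defn}[\cite{adi}]\label{defn:trim}
  For a subset $V$ of a normed space and $\rho\geq0$, the trimmed set
  $V_{-\rho}$ consists of the points $v$ whose closed ball of radius
  $\rho$ lies in $V$.
\end{defn}

We apply this to $V=U^{[0,\tau]}$, inside the space of piecewise
continuous maps $[0,\tau]\to\R^m$, and call the elements of $V_{-\rho}$
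the \emph{$\rho$-trimmed inputs}. The set $U$ is open and bounded
in~\cite{adi} and in our counterexamples, but the positive results need
neither assumption. All our arguments read the same if
$(U_{-\rho})^{[0,\tau]}$ is taken as the set of trimmed inputs.

\section{Trimmed-input approximate bisimulation}
We recall the definitions of~\cite{adi} for transition systems whose
states lie in $\R^n$ and whose outputs are the states themselves.

\begin{defn}
  A non-empty relation $R$ between the states of $T$ and those of $T'$
  is an $\epsilon$-approximate simulation of $T$ by $T'$ if, for each
  $(x,y)\in R$,
  \begin{enumerate}
  \item $\|x-y\|\leq\epsilon$;
  \item for each transition $x\xrightarrow{\bu}x'$ of $T$, there is a
    transition $y\xrightarrow{\bv}y'$ of $T'$ with $(x',y')\in R$. The
    input $\bv$ need not equal $\bu$.
  \end{enumerate}
\end{defn}

\begin{defn}
  Let $T_{-\rho}$ denote $T$ restricted to its $\rho$-trimmed inputs. A
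  relation $R$ is a $\rho$-trimmed $\epsilon$-approximate bisimulation
  between $T$ and $T'$ if $R$ is an $\epsilon$-approximate simulation of
  $T_{-\rho}$ by $T'$ and $R^{-1}$ is an $\epsilon$-approximate
  simulation of $T'_{-\rho}$ by $T$.
\end{defn}

\section{State and time quantization}
Both models of $\Sigma$ have the input set $U^{[0,\tau]}$. The time
quantized model $T^\tau(\Sigma)$ has the state space $\R^n$ and the
transitions $x\xrightarrow{\bu}\bx(x,\tau,\bu)$. The state-time
quantized model $T^{\tau,\eta}(\Sigma)$ has the state space
$[\R^n]_\eta$ and a transition $y\xrightarrow{\bu}y'$ whenever
$\|y'-\bx(y,\tau,\bu)\|\leq\eta/2$.

\begin{thm}\label{thm:main}
  Let $C$ be a stabilization matrix of $\Sigma$, and let $r,\eta,\tau>0$
  satisfy
  \begin{equation}\label{eqn:r}
    r\,\|\exp(F\tau)\|+\eta/2\leq r .
  \end{equation}
  Then $R=\{(x,y)\in\R^n\times[\R^n]_\eta:\|x-y\|\leq r\}$ is a
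  $\rho$-trimmed $\epsilon$-approximate bisimulation between
  $T^\tau(\Sigma)$ and $T^{\tau,\eta}(\Sigma)$ for all
  $\rho\geq\kappa r$ and $\epsilon\geq r$.
\end{thm}
\begin{proof}
  The relation contains $(0,0)$, and related states are within
  $r\leq\epsilon$. Let $p,q$ be related states, \emph{in either order},
  and consider a transition from $p$ under a $\rho$-trimmed input $\bu$.
  Put
  \[
    \be(t)=\exp(Ft)(q-p),\qquad \bv=\bu+C\be .
  \]
  Since $\|C\be\|\leq\kappa r\leq\rho$, Definition~\ref{defn:trim} gives
  $\bv\in U^{[0,\tau]}$. Since $\dot\be=A\be+B(C\be)$ and $\be(0)=q-p$,
  superposition and (\ref{eqn:r}) give
  \[
    \|\bx(q,\tau,\bv)-\bx(p,\tau,\bu)\|=\|\be(\tau)\|\leq r-\eta/2 .
  \]
  One of these two endpoints is the successor in $T^\tau(\Sigma)$. The
  successor in $T^{\tau,\eta}(\Sigma)$ is a grid point within $\eta/2$
  of the other: it is prescribed if $p$ is the state of
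  $T^{\tau,\eta}(\Sigma)$, and otherwise we choose a nearest grid point.
  In both cases the successors are within $r$, so they are related. \qed
\end{proof}

The corrected form of (S) follows by choosing $r$.

\begin{res}\label{res:main}
  Let $C$ be a stabilization matrix of $\Sigma$ and let
  $0<\eta<\epsilon$. Then all sufficiently large $\tau$ satisfy
  (\ref{eqn:tau}), and $T^\tau(\Sigma)$ and $T^{\tau,\eta}(\Sigma)$ are
  $\rho$-trimmed $\epsilon$-approximately bisimilar in each of the
  following cases.
  \begin{enumerate}
  \item $\rho\geq\kappa\eta$, and $\tau$ is any time satisfying
    (\ref{eqn:tau}).
  \item $\rho=\|C\|\epsilon$, where $\kappa\eta<2\|C\|\epsilon$, and
    $\tau$ is sufficiently large.
  \end{enumerate}
\end{res}
\begin{proof}
  The first assertion holds because $\exp(F\tau)\to0$. In case~1 take
  $r=\eta$. Then (\ref{eqn:tau}) gives $\|\exp(F\tau)\|<1/2$, which
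  implies (\ref{eqn:r}). In case~2 we have $\kappa\geq\|C\|>0$; take
  $r=\|C\|\epsilon/\kappa$. Then $\eta/2<r\leq\epsilon$, so
  (\ref{eqn:r}) holds for all large $\tau$. \qed
\end{proof}

\begin{rem}
  If $\|\exp(Ft)\|\leq1$ for all $t\geq0$, as the proof in~\cite{adi}
  requires, then $\kappa=\|C\|$ and case~1 gives the conclusion of (S)
  for every $\tau$ satisfying (\ref{eqn:tau}). More generally, (S) holds
  whenever $\kappa\leq4\|C\|$. For $C=0$ this is case~1, and for
  $C\neq0$ it is case~2, because $\eta<\epsilon/2$ in (S).
\end{rem}

\section{The final symbolic model}
Take $0<\eta<\epsilon$, a time $\tau$ satisfying (\ref{eqn:tau}), and
$\rho=\kappa\eta$. The model to use for synthesis is
$T^{\tau,\eta}_{-\rho}(\Sigma)$. By Result~\ref{res:main} it is
$\epsilon$-approximately simulated by $T^\tau(\Sigma)$, so it is sound
and $\epsilon$-proximate.

It also loses at most a margin of $2\rho$ in completeness. Indeed, if
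the input $\bu$ in the proof of Theorem~\ref{thm:main} is
$2\rho$-trimmed, then $\bv$ is $\rho$-trimmed by the triangle
inequality. Hence $T^{\tau,\eta}_{-\rho}(\Sigma)$
$\epsilon$-approximately simulates $T^\tau_{-2\rho}(\Sigma)$. For a
fixed $C$, both the precision and the margin can be made arbitrarily
small by refining the grid. These statements concern piecewise
continuous inputs; we make no claim about a further quantization of the
inputs.

\section{Examples}\label{sec:example}
\subsection{A system for which the original margin is valid}
The example in~\cite[Section~9]{adi} has $\epsilon=0.12$, $\eta=0.1$,
$C=[0~~{-4}]$ and
\[
  F=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad
  \exp(Ft)=e^{-t}\begin{bmatrix}1+t&t\\-t&1-t\end{bmatrix}.
\]
Here $\|\exp(Ft)\|=(1+2t)e^{-t}$, which exceeds $1$ for $0<t\leq1$. In
particular, the value $\tau=1$ chosen there does not satisfy
(\ref{eqn:tau}). The value $\tau=3$ does, since $7e^{-3}<5/12$. Moreover
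$\|C\exp(Ft)\|=4e^{-t}(t+|1-t|)\leq4$, so $\kappa=4$. At $\tau=3$,
Result~\ref{res:main} therefore gives the margin $0.4$, and with it the
margin $0.48$ proposed in~\cite{adi}.

\subsection{A counterexample to Statement (S)}
An unstable coordinate forces a margin of nearly $\eta/2$ at large
sampling times, whatever relation and matching inputs are used.

\begin{prop}\label{prop:lower}
  Let $\Sigma$ have $U={]-M,M[}$ and first state equation
  $\dot\bx_1=\bx_1+\bu$. Put $h=e^\tau-1$, and suppose that
  $0\leq\rho<M$ and $2(M-\rho)h>\eta$. If $T^\tau_{-\rho}(\Sigma)$ is
  $\epsilon$-approximately simulated by $T^{\tau,\eta}(\Sigma)$ for some
  $\epsilon$, then
  \[
    \rho\geq\frac{\eta}{2}\Bigl(1-\frac1h\Bigr).
  \]
\end{prop}
\begin{proof}
  Let $R$ be such a simulation, and put
  $D=\sup_{(x,y)\in R}|x_1-y_1|\leq\epsilon$. Take any $(x,y)\in R$. A
  constant input $w$ with $|w|<M-\rho$ is $\rho$-trimmed, and it moves
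  $x_1$ to $x_1'=e^\tau x_1+hw$. These values fill an interval of length
  greater than $\eta$, so one of them lies in
  $\eta(\mathbb{Z}+\frac12)$. The corresponding successor is related to
  a grid point, and hence $D\geq\eta/2$.

  Next choose $\sigma=\pm1$ with $\sigma(x_1-y_1)=|x_1-y_1|$, and apply
  at $x$ the constant input $\sigma w$, where $0<w<M-\rho$. The matching
  input takes values in $U$, so the matching successor $y'$ satisfies
  $\sigma y_1'\leq\sigma e^\tau y_1+hM+\eta/2$. Therefore
  \[
    D\geq\sigma(x_1'-y_1')\geq e^\tau|x_1-y_1|-h(M-w)-\eta/2 .
  \]
  Letting $w\to M-\rho$ and taking the supremum over $R$ gives
  $D\geq(1+h)D-h\rho-\eta/2$. Thus $\rho\geq D-\eta/(2h)$, and the claim
  follows from $D\geq\eta/2$. \qed
\end{proof}

The norm of $C$ can nevertheless be small, because the feedback may read
an amplified copy of the unstable coordinate.

\begin{prop}\label{prop:false}
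  Statement (S) is false for $\epsilon=1$, $\eta=2/5$, $U={]-1,1[}$ and
  \[
    A=\begin{bmatrix}1&0\\40&-3\end{bmatrix},\qquad
    B=\begin{bmatrix}1\\0\end{bmatrix},\qquad
    C=\begin{bmatrix}0&-\frac1{10}\end{bmatrix}.
  \]
\end{prop}
\begin{proof}
  The matrix $F$ has trace $-2$ and determinant $1$, so both eigenvalues
  are $-1$ and the hypotheses of (S) hold. If $\tau$ satisfies
  (\ref{eqn:tau}), then $e^{-\tau}\leq\|\exp(F\tau)\|<1/5$, so $h>4$.
  For $\rho=\|C\|\epsilon=1/10$ we have $2(1-\rho)h>\eta$. By
  Proposition~\ref{prop:lower}, a simulation of $T^\tau_{-\rho}(\Sigma)$
  by $T^{\tau,\eta}(\Sigma)$ would require
  $\rho>\frac15\cdot\frac34=\frac3{20}$. So no such simulation exists.
  \qed
\end{proof}

\section{Conclusion}
For a stabilizable linear system, trimmed-input approximate bisimulation
follows directly from superposition and the definition of trimming,
provided that the margin covers the peak of the correcting input. The
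margin $\kappa\eta$ does so for all $0<\eta<\epsilon$ and all sampling
times satisfying (\ref{eqn:tau}). The margin $\|C\|\epsilon$
of~\cite{adi} is insufficient in general, but remains valid at large
sampling times when $\kappa\eta<2\|C\|\epsilon$.

\section*{Appendix}
We show that the factor $2$ in Result~\ref{res:main} cannot be
increased.

\medskip\noindent\textbf{Claim.} \emph{Let $0<\eta<\epsilon$ and
  $\delta>0$. There are a two-dimensional system with an open bounded
  input set and a stabilization matrix $C$ such that
  $\kappa\eta<(2+\delta)\|C\|\epsilon$, while $T^\tau(\Sigma)$ and
  $T^{\tau,\eta}(\Sigma)$ are not $\|C\|\epsilon$-trimmed
  $\epsilon$-approximately bisimilar for any $\tau$ satisfying
  (\ref{eqn:tau}).}

\begin{proof}
  Fix $c$ with $\eta/(2+\delta)<c\epsilon<\eta/2$, so that $0<c<1/2$.
  For $0<\alpha<1$ put $\beta=1/\alpha$ and $a=(1+\alpha)(1+\beta)/c$.
  Take $U={]-2\epsilon,2\epsilon[}$ and
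  \[
    A=\begin{bmatrix}1&0\\a&-(1+\alpha+\beta)\end{bmatrix},\qquad
    B=\begin{bmatrix}1\\0\end{bmatrix},\qquad
    C=\begin{bmatrix}0&-c\end{bmatrix}.
  \]
  Then $F$ has trace $-(\alpha+\beta)$ and determinant $\alpha\beta$, so
  its eigenvalues are $-\alpha$ and $-\beta$. Hence
  $(\beta-\alpha)\exp(Ft)=e^{-\alpha t}(F+\beta I)-e^{-\beta t}(F+\alpha I)$.
  The second row of this matrix is
  \[
    \bigl[\,a(e^{-\alpha t}-e^{-\beta t})\qquad
    (1+\beta)e^{-\beta t}-(1+\alpha)e^{-\alpha t}\,\bigr].
  \]
  Since $a\geq1+\beta$, the absolute values of its entries sum to at
  most $(a+1+\alpha)e^{-\alpha t}$. Therefore
  \[
    \kappa\leq\frac{c\,(a+1+\alpha)}{\beta-\alpha}
    \leq\frac{(1+\alpha)(2+\beta)}{\beta-\alpha}
    =\frac{1+2\alpha}{1-\alpha}.
  \]
  The right side tends to $1$ as $\alpha\to0$, so
  $\kappa\eta<(2+\delta)c\epsilon$ for small $\alpha$.

  If $\tau$ satisfies (\ref{eqn:tau}), then
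  $e^{-\alpha\tau}\leq\|\exp(F\tau)\|<1/2$, so $h>2^{1/\alpha}-1$. For
  small $\alpha$, all such $\tau$ thus satisfy both
  $2(2\epsilon-c\epsilon)h>\eta$ and $\frac\eta2(1-1/h)>c\epsilon$.
  Proposition~\ref{prop:lower} now rules out the margin
  $\rho=c\epsilon=\|C\|\epsilon$. \qed
\end{proof}

Given $K>4$, choose $\eta/\epsilon$ just below $1/2$ and $\delta$ so
small that $(2+\delta)\epsilon/\eta<K$. The Claim then gives a
counterexample to (S) with $\kappa<K\|C\|$. So the factor $4$ cannot be
increased either.

\end{document}
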